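\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\raff}{r^{\mathrm{aff}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\LARGE\bf Limits on Signalling in Decentralized Control under\\
Ellipsoidal and Convex Assume-Guarantee Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
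\maketitle

\begin{abstract}
We consider decentralized control problems in which the states that carry signals between controllers are confined to a set by an assume-guarantee contract. We ask how much a nonlinear policy can gain while honoring that contract. The system is linear and has a finite horizon, an ellipsoidal disturbance set, two-sided polyhedral constraints, and an arbitrary information graph. The gain is the factor by which the disturbance set must shrink before some linear policy with an ellipsoidal contract becomes feasible. Let $N_x$ be the dimension of the state trajectory, and let the depth $D$ be the nilpotency index of the loop that the contract cuts. For nonconvex contracts, the gain is unbounded at fixed $N_x$ and $D$. For convex contracts, it is bounded in terms of $N_x$ and $D$ alone, and it is at most $\sqrt{N_x}(C\log N_x)^D$ if the contract is also centrally symmetric. For ellipsoidal contracts, it is at most $N_x\exp(CD^{3/5})$. This subexponential bound does not survive an arbitrarily small change of shape. For each $\eta\in(0,1)$, we construct time-invariant networks with $N_x=O_\eta(D^4)$ in which a symmetric convex contract, within a factor $1+\eta$ of an ellipsoid, permits a gain of at least $\exp(c\eta^2D)$ over every affine policy.
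\end{abstract}

\section{Introduction}

We study the robust decentralized control of constrained linear systems with nonclassical information. A controller in such a system can write a message into a state that another controller measures, and the best way of doing so may be nonlinear \cite{wits}. Lin and Bitar \cite{lb,lb2} deal with this difficulty by means of a contract. The states that can carry messages are treated as disturbances ranging over a contract set, and the policy must keep them in that set. Their formulation admits nonlinear policies and general convex contract sets. For computation, they specialize it to affine policies and ellipsoids.

A contract makes the design problem convex, but it does not forbid signalling. Any agreement about the meaning of a message can be written into the shape of the contract set. We therefore ask which shapes limit the advantage of nonlinear policies, and by how much. It turns out that ellipsoids behave differently from convex sets arbitrarily close to them.

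\emph{Related Literature: \ }
Policies and contract sets are designed jointly in \cite{lb,lb2,trodden,dari,ghasemi}. These papers provide synthesis methods for particular families of sets. We are not aware of earlier bounds on the advantage of nonlinear policies in terms of the geometry of the contract.

Without contracts, linear and nonlinear policies have often been compared. Quantization beats linear policies by an unbounded factor in Witsenhausen's problem \cite{mitter}, also when the noise is bounded and adversarial \cite{grover}, although affine policies are optimal for some parameter values \cite{luli}. For induced-norm criteria, linear policies are optimal in Witsenhausen's problem \cite{rotk}, in static teams \cite{gbr}, and in teams with signalling whose optimal value lies below a threshold \cite{gattami}. These are the positive results closest to ours, and we borrow from \cite{gbr} the idea of testing a worst-case design against Gaussian inputs. We allow any information graph and any coupling strength, and a contract restricts the policy only on a bounded set. The main difficulty is that a loss incurred in linearizing one controller can be multiplied by every controller that follows it.

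\emph{Contribution: \ }
Suppose that the disturbance set $\W$ is an ellipsoid and that the constraints are two-sided. Suppose also that some locally bounded Borel policy is feasible together with a compact contract set $\V$. Let $r^\star$ be the supremum of the levels $r$ at which a linear policy with an ellipsoidal contract is feasible for $r\W$. We bound $1/r^\star$ in terms of the trajectory dimension $N_x$ and the depth $D$ of Definition~\ref{def:depth}, which is at most the horizon plus one.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Contract set $\V$ & Gain $1/r^\star$ & Proposition\\
\hline
nonconvex & can be arbitrarily large with $D=1$, $N_x=15$ & \ref{prop:nonconvex}\\
convex & at most $3(D+1)(4N_x)^{D+1}$ & \ref{prop:convex}\\
convex, centrally symmetric & at most $\sqrt{N_x}\,(C\log N_x)^D$ & \ref{prop:sym}\\
ellipsoid & at most $N_x\exp(CD^{3/5})$ & \ref{prop:ell}\\
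centered ellipsoid, positively homogeneous policy & at most $C(D+1)\sqrt{N_x}$ & \ref{prop:sym}\\
convex, symmetric, within $1+\eta$ of an ellipsoid & can reach $\exp(c\eta^2D)$ with $N_x=O_\eta(D^4)$ & \ref{prop:lower}\\
\hline
\end{tabular}
\end{center}

The upper bounds do not otherwise depend on the system matrices, the information graph, or the number of constraints. The first row adapts the known quantization example. Our main results are Propositions~\ref{prop:ell} and~\ref{prop:lower}. All the results concern robust feasibility rather than expected cost. The upper bounds assert the existence of a feasible point of the policy-contract problem of \cite[Sec.~V-B]{lb}. That point need not satisfy the further restrictions used in \cite{lb} to reach a semidefinite program.

\emph{Notation: \ }
We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius, and trace norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm tr}$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We set $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. The symbol $\gamma$ denotes a standard Gaussian vector of the appropriate dimension. Positive absolute constants are denoted by $C$ and $c$, and may change between occurrences. A constant $C_\eta$ depends only on $\eta$. Homogeneous means positively homogeneous, of degree one unless stated otherwise.

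\section{Problem Formulation}

\subsection{System Model}

We use the model of \cite{lb}. Finitely many subsystems evolve according to
\begin{equation}\label{eq:sys}
x_i(t+1)=\sum_j\big(A_{ij}(t)x_j(t)+B_{ij}(t)u_j(t)\big)+w_i(t),\qquad t=0,\dots,T-1,
\end{equation}
with $x(0)=w(-1)$ and $T\ge1$. The trajectories $x$ and $w$ lie in $\RR^{N_x}$. The disturbance set is $\W=\{w: w^\top\Sigma^{-1}w\le1\}$, where $\Sigma\succ0$. Throughout, we take the constraints to be two-sided:
\begin{equation}\label{eq:con}
-g\le F_xx+F_uu+F_ww\le g .
\end{equation}

\subsection{Information Structure}

Subsystem $i$ observes the state histories of the subsystems in a set $V_I^-(i)$. Let $V_A^-(j)$ and $V_B^-(j)$ be the sets of indices $k$ for which $A_{jk}(\cdot)$ and $B_{jk}(\cdot)$, respectively, are not identically zero. An index $j\in V_I^-(i)$ belongs to $\Nc(i)$ if
\[
V_A^-(j)\subseteq V_I^-(i)\quad\text{and}\quad V_I^-(k)\subseteq V_I^-(i)\ \text{ for all } k\in V_B^-(j).
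\]
In that case subsystem $i$ can reconstruct $w_j$. The remaining indices form the set $\Cc(i)=V_I^-(i)\setminus\Nc(i)$. The states indexed by $\bigcup_i\Cc(i)$ are the \emph{information-coupling states}. We assume that there is at least one, and we write $\Pi x$ for their trajectory.

A \emph{policy} is a Borel map $u=\phi(w,v)$, bounded on bounded sets, whose component $u_i(t)$ depends only on
\[
\{v_j(s): j\in\Cc(i),\ s\le t\}\cup\{w_j(s): j\in\Nc(i),\ s\le t-1\}.
\]
It is applied to \eqref{eq:sys} with $v=\Pi x$. By \cite[Lemma~1]{lb}, this information is equivalent to the measurements of subsystem $i$.

\subsection{Assume-Guarantee Contracts}

The surrogate system is obtained by regarding $v$ as a free input, and by replacing $A_{ij}(t)x_j(t)$ with $A_{ij}(t)v_j(t)$ in \eqref{eq:sys} whenever $j\in\Cc(i)$. Its state has the form $\widetilde x=\widetilde B\phi(w,v)+\widetilde Lw+\widetilde Hv$. We set
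\[
y(w,v):=\Pi\widetilde x,\qquad \chi(w,v):=F_x\widetilde x+F_u\phi(w,v)+F_ww .
\]

\begin{definition}[Feasibility]
A policy $\phi$ and a nonempty compact \emph{contract set} $\V$ are \emph{feasible at level} $r>0$ if
\[
y(w,v)\in\V\quad\text{and}\quad|\chi_i(w,v)|\le g_i\ \text{ for all } i,\qquad\forall\,(w,v)\in r\W\times\V .
\]
\end{definition}

In that case $\phi$ satisfies \eqref{eq:con} in the true system for all $w\in r\W$ \cite[Prop.~1]{lb}.

A change in $w(t-1)$ alone shifts $\widetilde x(t)$ by the same amount and leaves the earlier states fixed. Hence no nonzero linear functional of $y(\cdot,v)$ is constant on $r\W$: consider the last time on which the functional depends. In particular, a feasible convex contract set has nonempty interior.

\subsection{Linear Policies}

Under a linear policy $\phi(w,v)=Q^ww+Q^vv$, we write
\[
y=Pw+Mv,\qquad \chi_i=E_iw+G_iv,\qquad \widehat P:=P\Sigma^{1/2},\qquad \widehat E_i:=E_i\Sigma^{1/2}.
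\]
The information structure imposes a sparsity pattern on each of $Q^w$ and $Q^v$. The matrices $P,E_i$ are affine in $Q^w$, and $M,G_i$ are affine in $Q^v$. By the preceding paragraph, $P$ has full row rank.

\begin{definition}[Depth]\label{def:depth}
The \emph{depth} $D$ is the least integer such that $M^D=0$ for every linear policy.
\end{definition}

Since $M$ is strictly causal, $1\le D\le T+1$. Let $r^\star$ be the supremum of the levels at which a linear policy and an ellipsoid centered at the origin are feasible. Let $\raff$ be the supremum of the levels $r$ at which an affine policy satisfies \eqref{eq:con} on $r\W$ in the true system, with no contract imposed. An empty supremum is zero. Then $r^\star\le\raff$. Our positive results bound $r^\star$ from below, and our negative results bound $\raff$ from above.

\section{Policy Linearization}

In this section, we turn a nonlinear policy into a linear one by averaging its Jacobian, and we equip the result with an ellipsoidal contract.

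\subsection{Averaged Jacobians}

For a probability density $\mu$ with an integrable weak gradient, define
\[
J_\mu f:=-\int f(z)\,\nabla\mu(z)^\top dz .
\]
This is the mean Jacobian of $f$ when $f$ is smooth. It vanishes on constants, and it transforms as a Jacobian does under affine changes of coordinates.

\begin{lemma}\label{lem:jac}
Let $\phi$ be a policy, let $z=(w,v)$, and suppose that $(1+|z|+|\phi(z)|)|\nabla\mu(z)|$ is integrable. Then $[Q^w\ Q^v]:=J_\mu\phi$ is a linear policy, for which $[P\ M]=J_\mu y$ and $[E_i\ G_i]=J_\mu\chi_i$. The same holds for $Q^w$ or $Q^v$ alone, if $\mu$ is a density in one argument and the other argument is fixed.
\end{lemma}

\begin{proof}
If a component of $\phi$ does not depend on $z_k$, integration in $z_k$ shows that the corresponding entry of $J_\mu\phi$ is zero. This is the required sparsity. The maps $y$ and $\chi$ are fixed linear functions of $(z,\phi(z))$. The formulas follow because $J_\mu$ is linear and sends the identity map to $I$.
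\end{proof}

\subsection{A Family of Densities}

We need densities that resemble a given Gaussian but are supported in a given convex body. We obtain them by a randomized normalization, modeled on the IMS localization formula \cite{cfks}.

\begin{lemma}\label{lem:fold}
Let $\|\cdot\|_*$ be a norm on $\RR^d$, let $U$ be invertible, and let $\Delta>0$. Let $\varsigma$ be independent of $\gamma$, with density $k(s)=(2/\Delta)\sin^2(\pi s/\Delta)$ on $[0,\Delta]$. Set
\[
\rho:=\|U\gamma\|_*+\varsigma,\qquad Z:=U\gamma/\rho,\qquad \|U\|_*:=\max_{|h|=1}\|Uh\|_* .
\]
Then $Z$ has a density $\mu$ supported in the unit ball of $\|\cdot\|_*$, and $\nabla\mu\in L^1$ depends continuously on $U$. There is a random vector $\zeta$ such that, for every Borel map $f$ bounded on that ball,
\begin{equation}\label{eq:fold}
(J_\mu f)\,U=\EE\big[\rho f(Z)(\gamma+\zeta)^\top\big],\qquad
\EE[\zeta\,|\,\gamma]=0,\qquad \EE|\zeta|^2\le 4\pi^2\|U\|_*^2/\Delta^2 .
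\end{equation}
\end{lemma}

\begin{proof}
The pair $(U\gamma,\rho)$ has the locally Lipschitz density $p(x,\rho)=\varphi_U(x)k(\rho-\|x\|_*)$, where $\varphi_U$ is the density of $U\gamma$. Thus $\mu(z)=\int_0^\infty\rho^dp(\rho z,\rho)\,d\rho$. The function $\rho\nabla_xp$ is integrable, and it is continuous in $U$ as an element of $L^1$ by dominated convergence. The same is therefore true of $\nabla\mu$, and
\[
J_\mu f=-\iint\rho f(x/\rho)\nabla_xp(x,\rho)^\top dx\,d\rho .
\]
We have $-U^\top\nabla_x\log p=\gamma+\zeta$, where $\zeta:=(k'/k)(\varsigma)\,\nabla_\gamma\|U\gamma\|_*$. The last gradient has length at most $\|U\|_*$. Finally, $\int k'=0$ and $\int (k')^2/k=4\pi^2/\Delta^2$.
\end{proof}

\subsection{Recovering an Ellipsoidal Contract}

The following is the standard construction of an invariant ellipsoid \cite{anp}, applied to the matrix $M$.

\begin{lemma}\label{lem:recover}
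Suppose that a linear policy and a number $R>0$ satisfy
\[
|\widehat E_i|^2+\sum_{k=0}^{D-1}|G_iM^k\widehat P|^2\le R^2g_i^2\qquad\text{for all } i .
\]
Then $1/r^\star\le R\sqrt{6(D+1)}$.
\end{lemma}

\begin{proof}
Let $1/r=R\sqrt{6(D+1)}$, and define
\[
X:=r^2(D+1)\sum_{k=0}^{D-1}(1+1/D)^kM^k\widehat P\widehat P^\top(M^k)^\top\succ0 .
\]
As $M^D=0$, we have $X=r^2(D+1)\widehat P\widehat P^\top+(1+1/D)MXM^\top$. The Cauchy--Schwarz inequality with weights $1/(D+1)$ and $D/(D+1)$ gives
\[
r|\widehat P^\top h|+|X^{1/2}M^\top h|\le|X^{1/2}h|\qquad\text{for all } h .
\]
This inequality between support functions says that $rP\W+M\Ell\subseteq\Ell$, where $\Ell=\{v:v^\top X^{-1}v\le1\}$. Since $(1+1/D)^k\le3$, we also have $(r|\widehat E_i|+|G_iX^{1/2}|)^2\le6(D+1)r^2R^2g_i^2=g_i^2$.
\end{proof}

\section{Convex Contracts}

\subsection{The Role of Convexity}

A nonconvex contract can contain a codebook. The quantization argument of \cite{mitter,grover} then applies.

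\begin{proposition}\label{prop:nonconvex}
For every integer $L\ge2$, there is an instance with $D=1$ and $N_x=15$ in which a policy and a contract set are feasible at level one, while $\raff\le12/L$.
\end{proposition}

\begin{proof}
Take $T=2$ and five scalar subsystems, with successor states
\[
x_1^+=w_1,\quad x_2^+=x_1+u_1+w_2,\quad x_3^+=x_1+u_1+w_3,\quad x_4^+=x_3-u_5+w_4,\quad x_5^+=w_5 .
\]
Subsystems $1$, $4$, and $5$ observe $x_1$, $x_3$, and $x_2$, respectively, and there are no other observations. The information-coupling states are $x_2$ and $x_3$, and $M=0$. Let $\Sigma$ be diagonal, with semi-axes $L$ for $w_1$, $1/3$ for $w_2$, and $1/L$ otherwise. Impose $|u_1(0)|\le1/2$ and $|x_4(2)|\le2/L$.

Let the contract require, at each time, an integer $k\in[-L,L]$ with $|v_2-k|\le1/3$ and $|v_3-k|\le1/L$. It is feasible with $u_1=\mathrm{round}(x_1)-x_1$ and $u_5=\mathrm{round}(v_2)$.

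For an affine policy, let $a$ be the gain from $x_1(0)$ to $u_1(0)$, and let $b$ be the gain from $x_2(1)$ to $u_5(1)$. At level $12/L$, the constraint on $u_1(0)$ forces $|a|\le1/24$. The effect of $w_2(0)$ on $x_4(2)$ forces $|b|\le1/2$. The effect of $x_1(0)$ on $x_4(2)$ forces $12|1+a||1-b|\le2/L$. These inequalities are incompatible.
\end{proof}

Convexity rules out such a family of examples.

\begin{proposition}\label{prop:convex}
If a policy and a convex contract set are feasible at level one, then $1/r^\star\le3(D+1)(4N_x)^{D+1}$.
\end{proposition}

\begin{proof}
Let $\Z=\W\times\V\subset\RR^d$, where $d\le2N_x$. Fix a nonzero $h\in\Z-\Z$, and let $\Z_h$ be the projection of $\Z$ onto $h^\perp$. The length of a chord parallel to $h$ is a concave function on $\Z_h$ whose maximum is at least $|h|$. Hence $\vol_d\Z\ge|h|\vol_{d-1}(\Z_h)/d$. The derivative along $h$ of the uniform density on $\Z$ therefore has total variation $2|h|\vol_{d-1}(\Z_h)/\vol_d\Z\le2d$.

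Contract this distribution by one half about an interior point, and mollify it. This yields a smooth density $\mu$ on $\Z$ with $\int|\partial_h\mu|\le4d$ for all $h\in\Z-\Z$. The positive and negative parts of $\partial_h\mu$ have equal mass, which is at most $\kappa:=4N_x$. Thus the policy of Lemma~\ref{lem:jac} satisfies
\[
[P\ M]h\in\kappa(\V-\V),\qquad|[E_i\ G_i]h|\le2\kappa g_i\qquad\forall\,h\in2\W\times(\V-\V).
\]
It follows that $|\widehat E_i|\le\kappa g_i$ and $|G_iM^k\widehat P|\le\kappa^{k+2}g_i$. Apply Lemma~\ref{lem:recover} with $R=\sqrt{D+1}\,\kappa^{D+1}$.
\end{proof}

\subsection{Symmetric Contract Sets}

Suppose that $\V$ is a translate of the unit ball of a norm $\|\cdot\|_\V$. Its Gaussian \emph{$K$-convexity constant} $K(\V)$ is the least $K$ such that
\[
\EE\big\|\,\EE[f(\gamma)\gamma^\top]\,\gamma'\big\|_\V^2\le K^2\,\EE\|f(\gamma)\|_\V^2
\]
for every square-integrable $f$ and every dimension of $\gamma$. Here $\gamma'$ is an independent copy of $\gamma$. Ellipsoids have $K=1$, by Bessel's inequality. If the unit ball lies between centered ellipsoids $\Ell$ and $\lambda\Ell$, then
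\begin{equation}\label{eq:pisier}
1\le K(\V)\le\min\{\lambda,\ C\log(1+\lambda)\}.
\end{equation}
The logarithmic bound is Pisier's theorem \cite[Thm.~2.5]{pisier}. By John's theorem \cite[Ch.~3]{pisier}, one can always take $\lambda\le\sqrt{N_x}$.

\begin{proposition}\label{prop:sym}
If a policy $\phi$ and a centrally symmetric convex contract set $\V$ are feasible at level one, then
\[
1/r^\star\le272\,(D+1)\sqrt{N_x}\,\kappa^D,\qquad\kappa:=15K(\V).
\]
In particular, $1/r^\star\le\sqrt{N_x}(C\log N_x)^D$. If $\V$ is centered at the origin and $\phi$ is homogeneous, one may take $\kappa=K(\V)$.
\end{proposition}

\begin{proof}
We look for a covariance that dominates, up to a factor, its own image under the linearized policy. Move the center of $\V$ to the origin, which does not affect averaged Jacobians. Define
\[
\|(w,v)\|_*:=\max\{|\Sigma^{-1/2}w|,\|v\|_\V\},\qquad \ell(X):=\big(\EE\|X^{1/2}\gamma\|_\V^2\big)^{1/2}.
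\]
Adding independent Gaussian vectors shows that $\ell(X+X')\le\ell(X)+\ell(X')$. Let $\tau=1/(D+1)$, $b=1+2\tau$, and $\Sigma_0=\tau\Sigma/N_x$. Fix $X_0\succ0$ with $\ell(X_0)=\tau$. For $S$ in $\mathcal S:=\{S\succeq0:\ell(S)\le1\}$, set
\[
X=X_0+S,\qquad U=\mathrm{diag}(\Sigma_0^{1/2},X^{1/2}).
\]
Then $\EE\|U\gamma\|_*^2\le\tau+(1+\tau)^2\le b^2$. Conditioning on $\ip{\gamma,h}$ for a unit vector $h$ and using Jensen's inequality gives $\|U\|_*\le b$.

Linearize $\phi$ using the density of Lemma~\ref{lem:fold} with $\Delta=b$. Then $\EE\rho^2\le4b^2$, $\EE|\zeta|^2\le4\pi^2$, and
\[
[P\ M]U=\EE\big[\EE[\rho y(Z)\,|\,\gamma]\,\gamma^\top\big]+\EE[\rho y(Z)\zeta^\top].
\]
Apply both sides to $\gamma'$, and take the root mean square of $\|\cdot\|_\V$. Since $\|y(Z)\|_\V\le1$, the first term contributes at most $2bK(\V)$. By Minkowski's inequality, the second contributes at most $\EE[\rho|\zeta|]\le4\pi b$. The same argument applies to the scalar $\chi_i$, with $K=1$. Thus
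\begin{equation}\label{eq:step}
\ell(P\Sigma_0P^\top+MXM^\top)\le\kappa b,\qquad E_i\Sigma_0E_i^\top+G_iXG_i^\top\le(15bg_i)^2 .
\end{equation}
In the homogeneous case, $\|y(z)\|_\V\le\|z\|_*$ and $|\chi_i(z)|\le g_i\|z\|_*$ for all $z$, and $\phi$ has linear growth. We may then use the density of $U\gamma$ itself, for which $(J_\mu f)U=\EE[f(U\gamma)\gamma^\top]$. This gives \eqref{eq:step} with $\kappa=K(\V)$.

In both cases, $S\mapsto(\kappa b)^{-2}(P\Sigma_0P^\top+MXM^\top)$ is a continuous map from $\mathcal S$ to itself. Radial rescaling is a homeomorphism from $\mathcal S$ onto $\{S\succeq0:\Tr S\le1\}$, so Brouwer's theorem provides a fixed point. There, $P\Sigma_0P^\top\preceq(\kappa b)^2X-MXM^\top$. Telescoping yields
\[
\sum_{k=0}^{D-1}(\kappa b)^{-2k-2}M^kP\Sigma_0P^\top(M^k)^\top\preceq X .
\]
Combine this with \eqref{eq:step} and $b^{D+1}\le e^2$. Lemma~\ref{lem:recover} then applies with $R=15e^2\sqrt{N_x(D+1)}\,\kappa^D$.
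\end{proof}

\section{Ellipsoidal Contracts}

For an ellipsoid, Proposition~\ref{prop:sym} gives a polynomial bound if the policy is homogeneous. For other policies, such as those that saturate or quantize, it loses a constant factor at each of the $D$ passes through the loop. We now remove this exponential loss. We first find a linearization in which few singular values of $M$ exceed one appreciably. We then show that such a matrix has slowly growing powers if it is nilpotent.

Throughout this section, a policy and an ellipsoid $\V\subset\RR^n$ are feasible at level one. We use affine coordinates for $v$ and $y$ in which $\V$ is the unit ball. This changes neither $D$ nor the products $G_iM^kP$.

\subsection{Controlling the Singular Values}

\begin{lemma}\label{lem:kyfan}
For every integer $s\ge1$, there is a gain $Q^v$ with the required sparsity such that
\[
\sum_{j=1}^s(\sigma_j(M)-1)_+\le83(s+1)^{1/3}\qquad\text{and}\qquad|G_i|\le18(s+1)\sqrt n\,g_i\ \text{ for all } i .
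\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the convex set of gains with the required sparsity that satisfy the bounds on the $G_i$. Let $\mathcal Y=\{Y\in\RR^{n\times n}:\|Y\|\le1,\ \|Y\|_{\rm tr}\le s\}$. The singular value decomposition of $M$ gives
\begin{equation}\label{eq:dual}
\sum_{j=1}^s(\sigma_j(M)-1)_+\le\max_{Y\in\mathcal Y}\big\{\Tr(Y^\top M)-\|Y\|_{\rm tr}\big\}.
\end{equation}
Fix $Y\in\mathcal Y$. Set $a=\|Y\|_{\rm tr}+1$ and $\Delta=a^{-2/3}\le1$, and define $U\succ0$ by
\[
U^2=\big((Y^\top Y)^{1/2}+I/n\big)/a .
\]
Then
\[
\Tr U^2=1,\quad\|U\|^2\le2/a,\quad\|U^{-1}\|^2\le an,\quad\|YU^{-1}\|^2\le a,\quad\|YU^{-1}\|_F^2\le a^2 .
\]
Linearize $\phi(0,\cdot)$ using Lemma~\ref{lem:fold} with the Euclidean norm. We have $\EE\rho^2\le(1+\Delta)^2$ and $\EE|\zeta|^2\le80a^{1/3}=80a\Delta$. The vectors $\gamma$ and $\zeta$ are uncorrelated, and $|y(0,Z)|\le1$. Hence \eqref{eq:fold} and the Cauchy--Schwarz inequality give
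\begin{align*}
\Tr(Y^\top M)&=\EE\big[\rho\,y(0,Z)^\top YU^{-1}(\gamma+\zeta)\big]\\
&\le(1+\Delta)\,(a^2+80a^2\Delta)^{1/2}\le a(1+\Delta)(1+40\Delta)\le a+81a^{1/3}.
\end{align*}
Similarly, for a unit vector $h$, we have $|G_iUh|\le2(1+80a^{1/3})^{1/2}g_i\le18a^{1/6}g_i$. It follows that $|G_i|\le18a\sqrt n\,g_i$, so this gain belongs to $\mathcal Q$.

For each $Y\in\mathcal Y$, we have found a gain in $\mathcal Q$ that makes the expression in braces in \eqref{eq:dual} at most $82(s+1)^{1/3}$. That expression is continuous, affine in $Q^v$, and concave in $Y$, and the set $\mathcal Y$ is compact and convex. By the minimax theorem \cite{sion}, the infimum over $\mathcal Q$ of the right side of \eqref{eq:dual} obeys the same bound.
\end{proof}

\subsection{Powers of Nilpotent Matrices}

The next lemma uses the Nevanlinna characteristic of the resolvent, in the manner of \cite{nevanlinna}.

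\begin{lemma}\label{lem:power}
If $M$ is nilpotent and $\sum_j(\sigma_j(M)-1)_+\le\alpha$, then
\[
\|M^k\|\le\exp\Big(\alpha+1+\sqrt{8(\alpha+1)(k+1)}\Big)\qquad\text{for all } k\ge0 .
\]
\end{lemma}

\begin{proof}
Fix real unit vectors $a,b$, and consider the polynomial $f(z)=\sum_{k\ge0}z^{k+1}b^\top M^ka$. For $\omega\in\CC$ with $|\omega|=1$, let $M_\omega=M+\omega ab^\top$. Since $\det(I-zM)=1$, we have $\det(I-zM_\omega)=1-\omega f(z)$.

By Weyl's inequality, the sum of the $p$ largest moduli of the eigenvalues $\lambda_j$ of $M_\omega$ is at most $\sum_{j\le p}\sigma_j(M_\omega)$. This sum of singular values is a norm \cite{bhatia}, so it is at most $p+\alpha+1$. Jensen's formula now gives
\[
\frac1{2\pi}\int_0^{2\pi}\log|1-\omega f(e^{\ii\theta})|\,d\theta=\sum_j\log^+|\lambda_j|\le\sum_j(|\lambda_j|-1)_+\le\alpha+1 .
\]
Averaging over $\omega$ shows that the mean of $\log^+|f|$ on the unit circle is at most $\alpha+1$. This function is nonnegative and subharmonic. The bound on the Poisson kernel therefore gives, for $|z|=e^{-t}$ with $t>0$,
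\[
\log^+|f(z)|\le(\alpha+1)\coth(t/2)\le(\alpha+1)(1+2/t).
\]
By Cauchy's estimate, $|b^\top M^ka|\le\exp\big((k+1)t+(\alpha+1)(1+2/t)\big)$. Minimize over $t$.
\end{proof}

\subsection{A Subexponential Bound}

\begin{proposition}\label{prop:ell}
If a policy and an ellipsoidal contract set are feasible at level one, then
\[
1/r^\star\le N_x\exp(CD^{3/5}).
\]
\end{proposition}

\begin{proof}
Choose $Q^v$ by Lemma~\ref{lem:kyfan} with $s=\lceil D^{3/5}\rceil$, and let $\alpha=83(s+1)^{1/3}\le CD^{1/5}$. Then $\sigma_j(M)\le1+\alpha/s$ for $j\ge s$. Consequently, $M/(1+\alpha/s)$ satisfies the hypothesis of Lemma~\ref{lem:power}. For $k<D$, we obtain
\[
\|M^k\|\le\exp\Big(\alpha D/s+\alpha+1+\sqrt{8(\alpha+1)D}\Big)\le\exp(CD^{3/5}).
\]
Choose $Q^w$ by linearizing $\phi$ in $w$, with $v$ at the center of $\V$. For this, use Lemma~\ref{lem:fold} with the norm $|\Sigma^{-1/2}w|$, the matrix $U=(\Sigma/N_x)^{1/2}$, and $\Delta=1$. Since $2(1+4\pi^2)^{1/2}\le13$, formula \eqref{eq:fold} gives $\|\widehat P\|\le13\sqrt{N_x}$ and $|\widehat E_i|\le13\sqrt{N_x}\,g_i$. As $n\le N_x$, Lemma~\ref{lem:recover} applies with $R=N_x\exp(CD^{3/5})$.
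\end{proof}

\section{Nearly Ellipsoidal Contracts}

In this section, we show that Proposition~\ref{prop:ell} fails in every neighborhood of the ellipsoids. One layer of controllers slightly deforms a ball. The next layer undoes the deformation, and gains a contraction of second order on average. The intermediate set remains convex, so it can be written into a contract. We repeat this step in many orientations, chosen so that linear controllers cannot accumulate a comparable contraction.

\subsection{A Two-Stage Relay}

Write $a=(p,z)\in\CC^2=\RR^4$, with real inner products and gradients. A \emph{relay of type 1} is specified by a unit complex number $\theta$. It measures $(\ip{\theta,p},z)\in\RR^3$, and adds to $a$ a real multiple of $(\ii\theta,0)$ that depends on this measurement. A \emph{relay of type 2} is defined with $p$ and $z$ interchanged. A \emph{stage} consists of finitely many relays of one type, acting simultaneously.

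Two linear stages cannot contract in mean square.

\begin{lemma}\label{lem:linear}
If $\Gamma$ is the matrix of a linear stage of type 1 followed by a linear stage of type 2, then $\|\Gamma\|_F^2\ge4$.
\end{lemma}

\begin{proof}
Since $\ii\theta$ is orthogonal to $\theta$, there are real $2\times2$ matrices $A_1,A_2,R_1,R_2$ with $\Tr A_1=\Tr A_2=2$ and
\[
\Gamma=\begin{bmatrix}I&0\\R_2&A_2\end{bmatrix}\begin{bmatrix}A_1&R_1\\0&I\end{bmatrix}
=\begin{bmatrix}A_1&R_1\\R_2A_1&R_2R_1+A_2\end{bmatrix}.
\]
Let $\sigma=\min\{\sigma_2(A_1),1\}$ and $t=\|R_1\|_F\|R_2\|_F$. Then
\[
\|A_1\|_F^2\ge2+2(1-\sigma)^2,\qquad\|R_1\|_F^2+\|R_2A_1\|_F^2\ge2\sigma t,\qquad\|R_2R_1+A_2\|_F^2\ge2\sigma(2-t)-2\sigma^2 .
\]
The first inequality follows from $\sigma_1(A_1)+\sigma_2(A_1)\ge2$. The second follows from $\|R_2A_1\|_F\ge\sigma\|R_2\|_F$. The third follows by expanding $\|R_2R_1+A_2-\sigma I\|_F^2\ge0$. The right sides sum to $4$.
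\end{proof}

Nonlinear stages can do better. Define
\[
\Psi(a):=\frac{\re(p^2\bar z^2)}{|a|^2},\qquad f_1:=(\ii\nabla_p\Psi,0),\qquad f_2:=(0,\ii\nabla_z\Psi),
\]
\[
\nu(a):=\frac{2\im(p^2\bar z^2)}{|a|^2},\qquad q:=2\ip{f_1,\nabla\nu}-|f_1|^2-|f_2|^2 ,
\]
all with value zero at the origin. These functions are smooth elsewhere. The fields $f_1,f_2$ are odd and homogeneous, and $\nu,q$ are even and homogeneous of degree two. The function $q$ will be the second-order decrease of $|a|^2$ under $\mathrm{id}+\epsilon f_1$ followed by $\mathrm{id}+\epsilon f_2$.

\begin{lemma}\label{lem:relay}
(i) We have $\ip{a,f_1(a)}=\nu(a)=-\ip{a,f_2(a)}$ and $\EE q(\gamma)=4/3$.

(ii) For $l\in\{1,2\}$ and $\delta>0$, there is a stage of type $l$, with Lipschitz homogeneous relay laws, whose total increment differs from $f_l(a)$ by at most $\delta|a|$.
\end{lemma}

\begin{proof}
(i) The quantities $-\ip{a,f_1}$ and $-\ip{a,f_2}$ are the derivatives of $\Psi$ with respect to $\arg p$ and $\arg z$. This gives the first claim. The field $f_1$ has zero divergence, so Gaussian integration by parts gives $\EE\ip{f_1,\nabla\nu}=\EE\nu^2$.

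On the unit sphere, $|p|^2$ is uniform on $[0,1]$. The real and imaginary parts of $p^2\bar z^2$ thus have mean square $\frac12\int_0^1t^2(1-t)^2dt=1/60$. They are spherical harmonics of degree four, with Laplace--Beltrami eigenvalue $24$. Hence the spherical means of $\nu^2$ and $|\nabla\Psi|^2$ are $4/60$ and $(4+24)/60$. Since $\EE|\gamma|^4=24$ and $\EE|\gamma|^2=4$, we find $\EE q=(192-112)/60=4/3$.

(ii) By the symmetry $\Psi(p,z)=\Psi(z,p)$, it suffices to treat $l=1$. Let $\gamma$ be standard Gaussian in $\RR^2=\CC$. Applying $(\partial_{p_1}+\ii\partial_{p_2})^2$ to $e^{-t^2|p|^2/2}=\EE\cos(t\ip{\gamma,p})$ gives
\[
p^2e^{-t^2|p|^2/2}=-t^{-2}\,\EE[\gamma^2\cos(t\ip{\gamma,p})].
\]
Use $|a|^{-2}=\int_0^\infty te^{-t^2|a|^2/2}dt$, and write $\gamma=\varrho\theta$ in polar form. For $z\ne0$, this yields
\[
\nabla_p\Psi=\EE_\theta\big[\theta\,h_\theta(\ip{\theta,p},z)\big],\qquad
h_\theta(s,z):=\re(\theta^2\bar z^2)\int_0^\infty e^{-t^2|z|^2/2}\,\EE[\varrho^3\sin(t\varrho s)]\,dt .
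\]
We have $|h_\theta(s,z)|\le C|z|$. Setting $h_\theta(s,0)=0$ makes $h$ jointly continuous in $(\theta,s,z)$ and homogeneous in $(s,z)$, and the identity then holds for all $a$. Riemann sums in $\theta$ converge uniformly on $|a|=1$. In a sufficiently fine sum, approximate each $h_\theta$ uniformly on the unit sphere of $\RR^3$ by a smooth function, and extend it homogeneously. Multiplying the sum by $\ii$ gives the stage.
\end{proof}

\subsection{Mixing the Relays}

Let $n=4m$, and divide each vector of $\RR^n$ into $m$ blocks in $\RR^4$. Given orthogonal matrices $O_1,\dots,O_L$, define
\[
f_{k,l}(x):=O_k^\top\big(f_l([O_kx]_1),\dots,f_l([O_kx]_m)\big),\qquad
\nu_k(x):=\sum_{i=1}^m\nu([O_kx]_i),\qquad q_k(x):=\sum_{i=1}^mq([O_kx]_i).
\]
The following lemma turns both of our mean-square statements into worst-case statements. It is proved in the Appendix.

\begin{lemma}\label{lem:mix}
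There is an absolute integer constant $L_0$ with the following property. For all $\delta\in(0,1)$ and $L\ge1$, there are $n=4m\le C_\delta L^2$ and orthogonal matrices $O_1,\dots,O_L$ such that:

(a) The average of $q_k(x)$ over any $L_0$ consecutive indices is at least $|x|^2/6$, for all $x\in\RR^n$.

(b) If $\Gamma_1,\dots,\Gamma_L$ are block diagonal, and each of their $4\times4$ blocks has Frobenius norm at least $2$ and operator norm at most $e^L$, then
\[
\big\|(O_L^\top\Gamma_LO_L)\cdots(O_1^\top\Gamma_1O_1)\big\|\ge\tfrac12e^{-\delta L}.
\]
\end{lemma}

List the fields $f_{1,1},f_{1,2},\dots,f_{L,1},f_{L,2}$ in this order as $\mathbf f_0,\dots,\mathbf f_{2L-1}$.

\begin{lemma}\label{lem:norms}
There is an absolute constant $\epsilon_0>0$ such that, if (a) holds and $0<\epsilon\le\epsilon_0$, there are norms $\|\cdot\|_{(0)},\dots,\|\cdot\|_{(2L)}$ on $\RR^n$ with
\[
\big|\,\|x\|_{(j)}-|x|\,\big|\le C\epsilon|x|,\qquad\|x+\epsilon\mathbf f_j(x)\|_{(j+1)}\le e^{-\epsilon^2/30}\|x\|_{(j)} .
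\]
\end{lemma}

\begin{proof}
Let $\Theta_k(x)$ be the sum of $q_i(x)-|x|^2/6$ over $L_0\lfloor k/L_0\rfloor<i\le k$. This sum has fewer than $L_0$ terms, and
\begin{equation}\label{eq:theta}
\Theta_k\le\Theta_{k-1}+q_k-|x|^2/6 .
\end{equation}
Indeed, equality holds unless $L_0$ divides $k$, and in that case \eqref{eq:theta} is property (a). Define
\[
\psi_{2k}:=|x|^2+\epsilon^2\Theta_k,\qquad
\psi_{2k-1}:=|x|^2-2\epsilon\nu_k+\epsilon^2\big(|f_{k,2}|^2+\Theta_k+|x|^2/12\big).
\]
A homogeneous map on $\RR^4$ that is smooth away from the origin is Lipschitz. Direct sums and orthogonal changes of coordinates preserve Lipschitz constants. Hence the fields $f_{k,l}$ and the gradients of $\nu_k$, $|f_{k,2}|^2$, and $\Theta_k$ have absolute Lipschitz constants, and they vanish at the origin. It follows that $\psi_j-|x|^2$ has a $C\epsilon$-Lipschitz gradient. For small $\epsilon$, the function $\psi_j$ is thus convex, positive definite, even, and homogeneous of degree two. So $\|x\|_{(j)}:=\psi_j(x)^{1/2}$ is a norm, and it satisfies the first inequality.

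By Taylor expansion and Lemma~\ref{lem:relay}(i),
\begin{align*}
\psi_{2k-1}(x+\epsilon f_{k,1}(x))&=|x|^2+\epsilon^2\big(\Theta_k-q_k+|x|^2/12\big)+O(\epsilon^3)|x|^2,\\
\psi_{2k}(x+\epsilon f_{k,2}(x))&=\psi_{2k-1}(x)-\epsilon^2|x|^2/12+O(\epsilon^3)|x|^2,
\end{align*}
with absolute implied constants. In view of \eqref{eq:theta}, both lines give
\[
\psi_{j+1}(x+\epsilon\mathbf f_j(x))\le\psi_j(x)-(\epsilon^2/12-C\epsilon^3)|x|^2\le e^{-\epsilon^2/15}\psi_j(x)
\]
when $\epsilon$ is small.
\end{proof}

\subsection{An Exponential Separation}

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1)$ and every even $D\ge C_\eta$, there is a time-invariant instance of depth $D$ and horizon $D+1$, with $N_x\le C_\eta D^4$, a Euclidean ball $\W$, and box constraints, such that:

(i) A memoryless, Lipschitz, homogeneous policy is feasible at level one with a convex contract set $\V=-\V$. This set satisfies $\Ell\subseteq\V\subseteq(1+\eta)\Ell$ for a centered ellipsoid $\Ell$.

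(ii) We have $r^\star\le\raff\le\exp(-c\eta^2D)$.
\end{proposition}

\begin{proof}
Let $D=2L$. Take $\epsilon$ to be a small absolute multiple of $\eta$, so that the norms in Lemma~\ref{lem:norms} are within a factor $\sqrt{1+\eta}$ of $|\cdot|$. Set $\delta=\epsilon^2/120$, and choose $n$ and the $O_k$ by Lemma~\ref{lem:mix}.

Use Lemma~\ref{lem:relay}(ii) to approximate $\epsilon\mathbf f_j$, block by block, by a map $x\mapsto B_jh_j(S_jx)$. Here $S_j$ stacks the measurements of the relays, $h_j$ applies each relay's law to its own measurement, and the columns of $B_j$ are the directions in which the relays act. The squared errors add over the blocks, so the accuracy needed in each block does not depend on $n$. We may therefore arrange that
\begin{equation}\label{eq:contract}
\|x+B_jh_j(S_jx)\|_{(j+1)}\le e^{-3\delta}\|x\|_{(j)},\qquad0\le j<D .
\end{equation}
The number of relays per block, the norms of $B_j$ and $S_j$, and the Lipschitz constant of $h_j$ are all at most $C_\eta$.

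\emph{The network.}
There are carrier subsystems with states $\xi_{-1},\xi_0,\dots,\xi_D\in\RR^n$. For each relay in layer $j\in\{0,\dots,D-1\}$, there is a sensor subsystem with a state in $\RR^3$, and an actuator subsystem with a scalar input. Stack the sensor states of layer $j$ into $s_j$, and the inputs into $u_j$. With the additive disturbances suppressed, the dynamics are
\[
\xi_{-1}^+=0,\qquad(\xi_0^+,s_0^+)=(\xi_{-1},S_0\xi_{-1}),
\]
\[
\xi_{j+1}^+=e^\delta(\xi_j+B_ju_j),\qquad s_{j+1}^+=e^\delta S_{j+1}(\xi_j+B_ju_j),
\]
where layer $D$ has no sensors. Each actuator has a scalar state equal to its last disturbance. The inputs of the carriers and sensors have no effect.

Each actuator observes only its own sensor. The carrier and sensors of layer $j\ge0$ observe only the carrier of layer $j-1$. No state or input affects the source $\xi_{-1}$, so it belongs to $\Nc(i)$ for each of its observers $i$. Every other observed state is driven by a carrier that its observer does not see. The information-coupling states are therefore $(\xi_j,s_j)$ for $0\le j<D$. The matrix $M$ maps each of these layers to the next, and $M^{D-1}\ne0$ when $Q^v=0$. Thus the depth is $D$. With $T=D+1$, we have $N_x\le C_\eta nD^2\le C_\eta D^4$.

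\emph{Proof of (i).}
Use the policy $u_j=h_j(s_j)$. Denote the components of $v$ by $\xi_j(t)$ and $s_j(t)$ as well, and let $\V$ be the unit ball of the norm
\[
\|v\|_\V^2:=\sum_{t=0}^T\sum_{j=0}^{D-1}\Big(\|\xi_j(t)\|_{(j)}^2+\beta^2|s_j(t)-S_j\xi_j(t)|^2\Big).
\]
Replacing each $\|\cdot\|_{(j)}$ by $|\cdot|$ gives an ellipsoidal norm within a factor $\sqrt{1+\eta}$ of this one. This proves the inclusions.

In $y(0,v)$, all the discrepancies $s_j-S_j\xi_j$ vanish. By \eqref{eq:contract} and the Lipschitz bound on $h_j$,
\[
\|y(0,v)\|_\V\le(e^{-2\delta}+C_\eta/\beta)\|v\|_\V\le e^{-\delta}\|v\|_\V
\]
for a sufficiently large $\beta$ depending only on $\eta$. The policy does not use $w$, so $\|y(w,v)-y(0,v)\|_\V\le C_\eta|w|$. Hence $y(\W\times\V)\subseteq\V$ if $\W$ is a ball of sufficiently small radius $r_0=r_0(\eta)$. On $\W\times\V$, every coordinate of the surrogate state and input is bounded by some $g_0=g_0(\eta)$. We take these bounds as the constraints.

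\emph{Proof of (ii).}
Suppose that an affine policy satisfies the constraints in the true system at level $r=e^{-\delta L/2}$. Let $Q_j$ be its gain from $s_j(j+1)$ to $u_j(j+1)$. Each row of $Q_j$ involves only one sensor. Varying the disturbance in a single coordinate of $s_j(j+1)$ shows that the entries of $Q_j$ have modulus at most $g_0/(rr_0)$.

The initial state of the source first affects layer $j$ at time $j+1$. Whatever memory the controllers use, the gain from $\xi_{-1}(0)$ to $\xi_D(D+1)$ is therefore
\[
e^{2\delta L}(I+B_{D-1}Q_{D-1}S_{D-1})\cdots(I+B_0Q_0S_0)=e^{2\delta L}(O_L^\top\Gamma_LO_L)\cdots(O_1^\top\Gamma_1O_1),
\]
where each $\Gamma_k$ is block diagonal with blocks as in Lemma~\ref{lem:linear}. These blocks have Frobenius norm at least $2$. Their operator norm is at most $C_\eta/r^2$, which is at most $e^L$ for large $L$. By Lemma~\ref{lem:mix}(b), the displayed gain has norm at least $\frac12e^{\delta L}$.

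The constraints on $\xi_D(D+1)$ now imply that $\frac12e^{\delta L}rr_0\le\sqrt n\,g_0$. This gives $e^{\delta L/2}\le C_\eta L$, which is false for large $L$. Hence $\raff\le e^{-\delta D/4}$, and $\delta$ is an absolute multiple of $\eta^2$.
\end{proof}

\begin{remark}[Tightness]
For any homogeneous policy and contract set as in Proposition~\ref{prop:lower}(i), Proposition~\ref{prop:sym} and \eqref{eq:pisier} give $1/r^\star\le272(D+1)\sqrt{N_x}(1+\eta)^D$. For an arbitrary policy, the same bound holds with base $15(1+\eta)$. Thus, for fixed $\eta$ and $N_x\le C_\eta D^4$, the largest gain permitted by such contracts at a large even depth $D$ is $\exp(\Theta(D))$. For exact ellipsoids, it is $\exp(O(D^{3/5}))$.
\end{remark}

\section{Conclusion}

Under ellipsoidal disturbances and two-sided constraints, the shape of a contract set governs how much nonlinear policies can gain over linear ones. Convexity bounds the gain in terms of dimension and depth. Ellipsoids make it subexponential in the depth, while convex sets arbitrarily close to ellipsoids permit exponential gains. We do not know whether the bound for ellipsoids can be made polynomial for all policies, as it is for homogeneous ones. Nor do we know whether the logarithm in Proposition~\ref{prop:sym} is necessary.

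\appendices
\section{Proof of Lemma~\ref{lem:mix}}

Let $m=\lceil C_\delta L^2\rceil$, with $C_\delta$ sufficiently large, and draw the $O_k$ independently from Haar measure. We show that each of (a) and (b) fails with probability less than $1/2$. The first argument follows Milman's proof of Dvoretzky's theorem \cite{ms}. The second tracks the volume of a subspace, as in the computation of Lyapunov exponents in \cite{newman}.

\emph{Property (a).}
The function $x\mapsto\sum_iq([x]_i)$ has an absolute Lipschitz constant $\Lambda$ on the unit ball. By Lemma~\ref{lem:relay}(i) and homogeneity, its mean on the unit sphere is $(4m/3)/n=1/3$. L\'evy's concentration inequality \cite{ms} states that a $\Lambda$-Lipschitz function on this sphere, minus its mean, is sub-Gaussian with variance proxy $C\Lambda^2/n$.

For a fixed unit vector $x$, the vectors $O_kx$ are independent and uniform on the sphere. The average of $L_0$ values $q_k(x)$ is therefore below $1/4$ with probability at most $e^{-cnL_0}$. The sphere has a net of mesh $1/(12\Lambda)$ with at most $(1+24\Lambda)^n$ points. A lower bound of $1/4$ on the net gives a lower bound of $1/6$ on the sphere. If $L_0$ is a sufficiently large absolute constant, a union bound shows that (a) fails with probability at most $Le^{-n}<1/2$.

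\emph{Property (b).}
First fix an admissible tuple $(\Gamma_1,\dots,\Gamma_L)$, and let $s=\lfloor\delta m/6\rfloor\ge1$. Follow a fixed $s$-dimensional subspace through the product. The $k$th factor multiplies squared $s$-dimensional volume by
\[
d_k=\det(\Omega^\top\Gamma_k^\top\Gamma_k\Omega).
\]
Conditionally on $O_1,\dots,O_{k-1}$, the matrix $\Omega$ is a uniformly distributed $n\times s$ orthonormal frame. The estimate below shows inductively that $d_k>0$ almost surely, so the subspace keeps its dimension.

Scale each block of $\Gamma_k^\top\Gamma_k$ down to trace $4$. This gives a matrix $X\preceq\Gamma_k^\top\Gamma_k$ with $0\preceq X\preceq4I$ and $\Tr X=4m$. Thus $X/4$ is a convex combination of orthogonal projections of rank $m$. The function $X\mapsto\EE\det(\Omega^\top X\Omega)^{-s}$ is convex, decreasing, and invariant under orthogonal conjugation. Hence
\[
\EE[d_k^{-s}\,|\,O_1,\dots,O_{k-1}]\le\EE\det(4\Omega_1^\top\Omega_1)^{-s},
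\]
where $\Omega_1$ consists of the first $m$ rows of $\Omega$.

Realize $\Omega$ as the orthonormal factor in the QR decomposition of a standard Gaussian $n\times s$ matrix $\Xi$, and let $\Xi_1$ consist of the first $m$ rows of $\Xi$. Then
\[
\det(\Xi_1^\top\Xi_1)=\det(\Omega_1^\top\Omega_1)\det(\Xi^\top\Xi),
\]
and the two factors on the right are independent. By Gram--Schmidt, the Gram determinant of $s$ standard Gaussian vectors in $\RR^d$ is a product of independent chi-squared variables with $d,d-1,\dots,d-s+1$ degrees of freedom. A chi-squared variable with $d>2s$ degrees of freedom has moment $\prod_{j=1}^s(d-2j)^{-1}$ of order $-s$. Consequently,
\[
\EE\det(4\Omega_1^\top\Omega_1)^{-s}=\prod_{i=0}^{s-1}\prod_{j=1}^s\frac{4m-i-2j}{4(m-i-2j)}\le(1-3s/m)^{-s^2}\le e^{\delta s^2}.
\]
If the product in (b) has norm below $e^{-\delta L}$, then $\prod_kd_k^{-s}>e^{2\delta Ls^2}$. By Markov's inequality, this event has probability at most $e^{-\delta Ls^2}$.

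It remains to treat all tuples at once. Within the set of admissible $4\times4$ blocks, choose a net of mesh $e^{-L^2}/(2L)$ in operator norm, with at most $e^{CL^2}$ elements. It generates at most $e^{CmL^3}$ tuples. Replacing every block by a nearest net point changes the product by at most
\[
L\cdot e^{L(L-1)}\cdot\frac{e^{-L^2}}{2L}=\tfrac12e^{-L}\le\tfrac12e^{-\delta L}.
\]
Thus (b) fails with probability at most $\exp(CmL^3-\delta Ls^2)$. This is less than $1/2$ when $m\ge C_\delta L^2$. \hfill$\blacksquare$

\end{document}
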